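# A modified BFGS method without restarts and its accelerated convergence in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima made the BFGS method globally convergent on nonconvex problems by adding a shift $r_ks_k$ to the gradient difference. We study their update with the slowly vanishing shift $r_k=r_0(k+1)^{-1/7}$ and a strong Wolfe line search that includes a matching quadratic term. The method uses no restarts, momentum, averaging or subproblems. Let the objective be bounded below, with Lipschitz continuous gradient and Hessian. We show that the Dennis–Moré condition holds in the mean along every run, although the Hessian may be indefinite. We deduce that an iterate with gradient norm at most $\varepsilon$ is reached in $O(\varepsilon^{-7/4}\ln^{7/8}(1/\varepsilon))$ iterations, with a constant that depends on the dimension. For real analytic objectives with a bounded level set, the whole sequence of iterates converges. If the limit is a local minimizer at which the Polyak–Łojasiewicz inequality holds, the convergence is Q-superlinear, even when the Hessian there is singular.

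*Keywords:* BFGS method; Nonconvex minimization; Dennis–Moré condition; Worst-case complexity; Superlinear convergence

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable and bounded below, but need not be convex. Its gradient and Hessian are written $g$ and $G$. Our standing assumption is that, for some $L,M>0$,

$$\|G(x)\|\le L,\qquad \|G(x)-G(y)\|\le M\|x-y\|,\qquad \forall x,y\in\mathbb R^n. \tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We put $f_k=f(x_k)$ and $g_k=g(x_k)$.

For convex $f$, the convergence theory of the BFGS method with inexact line searches goes back to Powell [20] and Byrd and Nocedal [4]; see [9] for recent complexity bounds. For nonconvex $f$ the method can fail [7,17]. Li and Fukushima [13] replaced $g_{k+1}-g_k$ in the update by $g_{k+1}-g_k+r_k(x_{k+1}-x_k)$ and proved that $\liminf\|g_k\|=0$. They also proved superlinear convergence, assuming that the iterates converge to a point with positive definite Hessian.

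Their guiding idea was that the matrix $B_k$ should approximate $G(x_k)+r_kI$, so that the method inherits the behavior of a regularized Newton method. Their analysis confirms this only in a region where $f$ is strongly convex. Does $B_k$ learn anything about a Hessian that is indefinite or singular? Is the method faster than steepest descent before it reaches such a region, or when there is no such region?

We answer both questions affirmatively for a version of their method. The update is unchanged. The shift is $r_k=r_0(k+1)^{-1/7}$ with any $r_0>0$, and the line search is applied to $f+\frac14r_k\|\cdot-x_k\|^2$. No constant of the problem has to be known. For every starting point and every positive definite initial matrix, we prove the following.

1. The Dennis–Moré condition [8], measured in the metric of $B_k$, holds in the mean along the whole run (Theorem 3.3).
2. We have $\min_{j<k}\|g_j\|=O(k^{-4/7}\sqrt{\ln k})$ (Theorem 4.2). With a bisection line search, an iterate with $\|g_k\|\le\varepsilon$ costs $O(\varepsilon^{-7/4}\ln^{7/8}(1/\varepsilon))$ evaluations of $f$ and $g$ (Theorem 5.2).
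3. If $f$ is real analytic and the initial level set is bounded, the iterates converge. For a Łojasiewicz exponent $\theta\in(\frac12,1)$, the error in $f$ is $O((k^{-8/7}\ln k)^{1/(2\theta-1)})$ (Theorem 4.3).
4. If the iterates converge to a local minimizer with exponent $\theta=\frac12$, they do so Q-superlinearly. The minimizer need not be isolated (Theorem 4.4).

For comparison, the bound for steepest descent is $O(\varepsilon^{-2})$, which is essentially sharp [6]. The recent regularized quasi-Newton method of [10] has the same order. The order $\varepsilon^{-7/4}$ is attained by accelerated gradient methods with negative curvature steps, up to a logarithm [5], or with restarts and averaging [14]. It is optimal among dimension-free first-order bounds [23].

In fixed dimension, smaller exponents are known for methods designed for that purpose: $13/8$ in [11,16] and $3/2$ in [2,18]. These methods use devices such as online learning, momentum, model subproblems or finite-difference Hessians. Our constants also depend on $n$, and we do not improve those oracle bounds. What is new in item 2 is the algorithm to which it applies. To our knowledge, it is the first nonconvex bound below $\varepsilon^{-2}$ for the iterates of a line search BFGS method that is never restarted.

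Convergence on analytic functions is usually derived from an angle condition [1], which is not available here. The usual rate is $O(k^{-1/(2\theta-1)})$; see [3]. The closest work to items 3 and 4 is that of Wang, Fadili and Ochs [22]. They obtain R-superlinear bounds under a Łojasiewicz inequality for an SR1 method with cubic regularization. Our theorems make no claim about the unmodified BFGS method or about the choice $r_k\asymp\|g_k\|$ made in [13].

Section 2 explains and states the method. Section 3 analyzes it for arbitrary nonincreasing shifts. Section 4 fixes the shifts and derives the convergence rates. Section 5 bounds the cost of the line search.

## 2. Motivation and algorithm

Write $s_k=x_{k+1}-x_k$, $\gamma_k=g_{k+1}-g_k$ and $y_k=\gamma_k+r_ks_k$. Then

$$y_k=A_ks_k,\qquad A_k=\bar G_k+r_kI,\qquad \bar G_k=\int_0^1G(x_k+ts_k)\,dt. \tag{2.1}$$

A unit quasi-Newton step satisfies $B_ks_k=-g_k$, and hence

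$$g_{k+1}=(A_k-B_k)s_k-r_ks_k. \tag{2.2}$$

If the first term on the right vanished, this would be the equation of a proximal step with parameter $1/r_k$. Such a step should reduce $f$ by about $\|g_{k+1}\|^2/r_k$. For small $r_k$, this is much more than a gradient step guarantees. Our task is to control that first term when $A_k$ is indefinite.

The line search must not destroy this gain. Consider $f(u,v)=-\varepsilon u+\frac12v^2$, with a constant shift $r$, $B_0=\operatorname{diag}(r,1+r)$ and $v_0^2=\varepsilon^2(1+r)/r$. Then $B_k=A_k$ for all $k$. Nevertheless, exact line searches on $f$ give $v_{k+1}=-v_k$ and $f_k-f_{k+1}=2v_0^2\le2\|g_k\|^2$, however small $r$ is. Moreover, on the line $v=0$ the ordinary curvature condition rejects the unit step. We therefore put part of the shift into the line search.

**Algorithm 1** (MBFGS method with a shifted line search).

*Step 0:* Take $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, constants $\sigma_1\in(0,\frac12)$ and $\sigma_2\in(\frac34,1)$, and a positive nonincreasing sequence $\{r_k\}$. Set $k:=0$.

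*Step 1:* Stop if $g_k=0$. Otherwise put $p_k=-B_k^{-1}g_k$.

*Step 2:* With $\varphi_k(\lambda)=f(x_k+\lambda p_k)+\frac14r_k\lambda^2\|p_k\|^2$, choose $\lambda_k>0$ such that

$$\varphi_k(\lambda_k)\le\varphi_k(0)+\sigma_1\lambda_k\varphi_k'(0),\qquad |\varphi_k'(\lambda_k)|\le\sigma_2|\varphi_k'(0)|. \tag{2.3}$$

The value $\lambda_k=1$ is used whenever it is admissible.

*Step 3:* Put $x_{k+1}=x_k+\lambda_kp_k$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^{\rm T}B_k}{s_k^{\rm T}B_ks_k}+\frac{y_ky_k^{\rm T}}{y_k^{\rm T}s_k}. \tag{2.4}$$

*Step 4:* Increase $k$ by one and return to Step 1.

Conditions (2.3) are the strong Wolfe conditions for $\varphi_k$. They can be met because $\varphi_k$ is bounded below [19, Lemma 3.1]. The second condition reads

$$(1-\sigma_2)(-g_k^{\rm T}s_k)\le y_k^{\rm T}s_k-\tfrac12r_k\|s_k\|^2\le(1+\sigma_2)(-g_k^{\rm T}s_k). \tag{2.5}$$

Thus $y_k^{\rm T}s_k>0$, and every $B_k$ is positive definite. From now on we suppose that the algorithm does not stop.

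**Remark 2.1.** All our results also apply if, instead of (1.2), $f$ is of class $C^3$ and $\Omega=\{x\mid f(x)\le f_0\}$ is bounded. Let $\psi$ be a smooth, compactly supported function with values in $[0,1]$, equal to 1 on an open ball containing $\Omega$. Then $\psi f+(1-\psi)(f_0+1)$ satisfies (1.2) and exceeds $f_0$ outside $\Omega$. It therefore has the same admissible steps as $f$.

## 3. General convergence analysis

Let $\Delta=f_0-\inf f$, so that $\|g_k\|^2\le2L\Delta$. Unless stated otherwise, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $n,L,M,\Delta,B_0,r_0,\sigma_1,\sigma_2$. Their values may change from line to line. When one iteration is considered, we drop its index and mark the next index by $+$.

Put $H_k=B_k^{-1}$ and

$$a_k=g_k^{\rm T}H_kg_k,\quad \rho_k=y_k^{\rm T}s_k,\quad m_k=\frac{\rho_k}{s_k^{\rm T}B_ks_k},\quad \tau_k=\frac{r_k\|s_k\|^2}{\rho_k},\quad \chi_k=-\frac{g_{k+1}^{\rm T}s_k}{\rho_k}.$$

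Thus $-g^{\rm T}s=\lambda a$, $\rho=\lambda^2ma$ and $p^{\rm T}Ap=ma$. We also need

$$K_k=H_k-\frac{p_kp_k^{\rm T}}{a_k},\qquad D_k=\frac{y_k^{\rm T}K_ky_k}{\rho_k},\qquad e_k=D_k+m_k-1-\ln m_k.$$

Since $z^{\rm T}Kz=\min_t(z+tg)^{\rm T}H(z+tg)$, the matrix $K$ is positive semidefinite and $Kg=0$. In particular, $e\ge D\ge0$.

Using $y^{\rm T}Hy=\rho(D+m)$, we find

$$\frac{s^{\rm T}(A-B)H(A-B)s}{s^{\rm T}Bs}=mD+(m-1)^2. \tag{3.1}$$

The right-hand side is $O(e)$ when $e\le1$. So $e_k$ controls the Dennis–Moré quotient in the metric of $B_k$.

With $P=I-ys^{\rm T}/\rho$ we have $P^{\rm T}s=0$. The standard inverse and determinant formulas for (2.4) therefore become

$$H_+=P^{\rm T}KP+\frac{ss^{\rm T}}{\rho},\qquad \det B_+=m\det B. \tag{3.2}$$

**Lemma 3.1.** *At every iteration,*

$$0<\tau<2,\qquad \lambda m\ge1-\sigma_2,\qquad \chi=\tau-1+\frac1{\lambda m}=O(1),\qquad \frac{\|y\|^2}{\rho}\le\frac Cr, \tag{3.3}$$

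$$f-f_+\ge\sigma_1\lambda a+\tfrac14r\|s\|^2. \tag{3.4}$$

*Moreover,*

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{a_j}=\operatorname{tr}B_0+\sum_{j<k}\frac{\|y_j\|^2}{\rho_j}\le\frac{C(k+1)}{r_k}. \tag{3.5}$$

**Proof.** The left inequality in (2.5) is $\lambda m(1-\tau/2)\ge1-\sigma_2$, which gives the first two assertions. The third follows from $g_+=g+y-rs$. The fourth follows from $\|y\|\le(L+r_0)\|s\|$ and $\tau<2$. Inequality (3.4) is the first condition in (2.3). Taking traces in (2.4) gives (3.5). □

The next lemma takes the place of convexity in our analysis.

**Lemma 3.2.** *Let $h=\max\{2,r_0\|H_0\|\}$. Then, for all $k$,*

$$\|K_k\|\le\frac h{r_k},\qquad r_k\operatorname{tr}H_{k+1}\le C+4D_k,\qquad D_k\le\frac C{r_k^2}. \tag{3.6}$$

*In particular, $\operatorname{tr}H_j\le Cr_k^{-3}$ for $j\le k$.*

**Proof.** The first inequality holds for $k=0$. Suppose that it holds at the current iteration. Put $\beta=-g^{\rm T}s+r\|s\|^2$. Then $s^{\rm T}g_+=\rho-\beta$, and (2.5) gives $\rho\le2\beta$.

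Given $z\in\mathbb R^n$, let $t=s^{\rm T}z/\beta$ and $v=z+tg_+$. We have

$$s^{\rm T}v=t\rho,\qquad Pv=z-trs+tg.$$

By (3.2) and $Kg=0$,

$$z^{\rm T}K_+z\le v^{\rm T}H_+v\le\frac hr\|z-trs\|^2+t^2\rho.$$

Since $r\|s\|^2\le\beta$,

$$\|z-trs\|^2=\|z\|^2-2t^2r\beta+t^2r^2\|s\|^2\le\|z\|^2-t^2r\beta.$$

Hence $z^{\rm T}K_+z\le(h/r)\|z\|^2-t^2(h\beta-\rho)\le(h/r_+)\|z\|^2$. This completes the induction.

Next, (3.2) gives

$$\operatorname{tr}H_+=\operatorname{tr}K-\frac{2s^{\rm T}Ky}{\rho}+(D+1)\frac{\|s\|^2}{\rho}.$$

The Cauchy–Schwarz inequality gives $2|s^{\rm T}Ky|/\rho\le\|K\|+D\|s\|^2/\rho$. Therefore $r\operatorname{tr}H_+\le(n+1)h+2+4D$. Finally, $D\le\|K\|\,\|y\|^2/\rho\le C/r^2$. □

Define

$$\delta_k=\frac{M\|s_k\|+M\|s_{k+1}\|+r_k-r_{k+1}}{r_k},\qquad E_k=r_k^{-5}+k^{1/2}r_k^{-3/2}.$$

By (1.2), both $\|\bar G_{k+1}-\bar G_k\|$ and $\|A_{k+1}-A_k\|$ are at most $r_k\delta_k$.

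**Theorem 3.3.** *For all $k\ge1$,*

$$\sum_{j<k}(e_j+\delta_j)\le CE_k. \tag{3.7}$$

*In particular, if $k^{1/5}r_k\to\infty$, then $k^{-1}\sum_{j<k}e_j\to0$.*

**Proof.** We use the potential

$$\Phi_k=\operatorname{tr}(H_kA_k)+\ln\det B_k.$$

For positive definite $A_k$, this is essentially the dual form of the function of Byrd and Nocedal [4] used by Rodomanov and Nesterov [21]. Lemma 3.2 lets us use it for indefinite $A_k$.

Since $As=y$, we have $PAP^{\rm T}=A-yy^{\rm T}/\rho$. Thus (3.2) yields

$$\operatorname{tr}(H_+A)=\operatorname{tr}(KA)-D+1=\operatorname{tr}(HA)-m-D+1.$$

Consequently,

$$\Phi_+=\Phi-e+\operatorname{tr}\big(H_+(A_+-A)\big). \tag{3.8}$$

By (3.6), the last term is at most

$$\delta(C+4D)\le C\delta+\tfrac12D+8\delta^2D\le\tfrac12e+C\Big(\delta+\frac{\delta^2}{r^2}\Big).$$

We also have $\Phi_0\le C$ and

$$\Phi_k\ge-L\operatorname{tr}H_k-n\ln\operatorname{tr}H_k\ge-Cr_k^{-3}.$$

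Summation therefore gives

$$\sum_{j<k}e_j\le Cr_k^{-3}+C\sum_{j<k}\Big(\delta_j+\frac{\delta_j^2}{r_j^2}\Big).$$

By (3.4), $\sum_{j\le k}\|s_j\|^2\le4\Delta/r_k$. Since $\sum_j(r_j-r_{j+1})\le r_0$, it follows that

$$\sum_{j<k}\delta_j\le Ck^{1/2}r_k^{-3/2}+\frac{r_0}{r_k},\qquad \sum_{j<k}\frac{\delta_j^2}{r_j^2}\le Cr_k^{-5}.$$

This proves (3.7), and the last assertion follows. □

Theorem 3.3 does not yet bound the gradients. It measures the first term of (2.2) in the norm defined by $H_k$, and $B_k$ may have very large eigenvalues left over from earlier iterations. We shall show that most steps nearly repeat the preceding step. On such stretches, what the update adds to $\operatorname{tr}B_k$ can be bounded by a fraction of what it removes, up to small errors.

Put

$$\bar\tau=\tfrac34+\sigma_2,\qquad \xi_k=e_k+e_{k+1}+\delta_k,\qquad w_k=\frac{r_k^2s_k^{\rm T}K_ks_k}{\rho_k}.$$

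Then $\frac32<\bar\tau<2\sigma_2$, $\;0\le w_k\le h\tau_k$, and $\sum_{j<k-1}\xi_j\le CE_k$.

**Lemma 3.4.** *There is a constant $\zeta_0\in(0,1]$ such that $\lambda_k=1$ whenever $\xi_k\le\zeta_0$ and $\tau_k\le\bar\tau$.*

**Proof.** Let $\xi\le1$. Then $m=1+O(\sqrt\xi)$, so $\lambda\ge c$ by (3.3). For $t\in[0,1]$ it follows that

$$\|G(x+tp)-\bar G\|\le M\max\{\|p\|,\|s\|\}\le Cr\delta.$$

Since $p^{\rm T}Ap=ma$ and $r\|p\|^2=\tau ma$, we obtain $\varphi''(t)=a(1-\tau/2+O(\sqrt\xi))$ on $[0,1]$. With $\varphi'(0)=-a$, this gives

$$\varphi(1)-\varphi(0)\le-a\big(\tfrac12-C\sqrt\xi\big),\qquad |\varphi'(1)|\le a\big(\tfrac12\bar\tau+C\sqrt\xi\big).$$

As $\sigma_1<\frac12$ and $\bar\tau<2\sigma_2$, the unit step is admissible for small $\xi$. □

**Lemma 3.5.** *Suppose that $\xi\le1$ at some iteration, and put $\omega=\sqrt{\xi w}+\xi$. Then*

$$\|p_+-\chi s\|^2\le C(w+\xi)\rho/r, \tag{3.9}$$

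$$a_+\ge\chi^2\rho,\qquad a_+=\rho\big(\chi^2+w+O(\omega)\big), \tag{3.10}$$

$$\tau_+(\chi^2+w)\ge\chi^2\tau+2\chi w-C\omega. \tag{3.11}$$

**Proof.** Let $q=rs-(1+\chi)y$. Then $Pg_+=g_++\chi y=g-q$. From (3.2) and $Kg=0$ we get

$$p_+=\chi s+z,\qquad z=Kq-\frac{y^{\rm T}Kq}{\rho}\,s,\qquad a_+=\chi^2\rho+q^{\rm T}Kq.$$

Since $r|s^{\rm T}Ky|\le\rho\sqrt{wD}$ and $D\le\xi$, we have

$$q^{\rm T}Kq=\rho(w+O(\omega)),\qquad rs^{\rm T}Kq=\rho(w+O(\omega)),\qquad y^{\rm T}Kq=O(\rho\omega).$$

This proves (3.10). The bounds $\|Kq\|^2\le(h/r)q^{\rm T}Kq$ and $(y^{\rm T}Kq)^2\le\rho D\,q^{\rm T}Kq$ give $\|z\|^2\le Cq^{\rm T}Kq/r$, and hence (3.9). In particular, $r\|p_+\|^2\le C\rho$ and $a_+\le C\rho$.

We estimate the two sides of the identity $\tau_+\,p_+^{\rm T}A_+p_+=r_+\|p_+\|^2$. First, $rs^{\rm T}z=\rho(w+O(\omega))$ and $r_+\ge(1-\delta)r$. Thus

$$r_+\|p_+\|^2\ge\chi^2r\|s\|^2+2\chi rs^{\rm T}z-C\delta\rho\ge\rho(\chi^2\tau+2\chi w-C\omega). \tag{3.12}$$

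Second, $B_+s=As$ gives

$$p_+^{\rm T}A_+p_+-a_+=z^{\rm T}(A_+-B_+)p_++\chi s^{\rm T}(A_+-A)p_+.$$

The last term is at most $Cr\delta\|s\|\,\|p_+\|\le C\delta\rho$. Because $s^{\rm T}B_+p_+=\chi\rho$, we have

$$z^{\rm T}B_+z=a_+-\chi^2\rho\le C\rho(w+\xi).$$

The Cauchy–Schwarz inequality and (3.1), applied at the next iteration, now give

$$z^{\rm T}(A_+-B_+)p_+\le(z^{\rm T}B_+z)^{1/2}(Ca_+e_+)^{1/2}\le C\rho\omega.$$

Therefore $p_+^{\rm T}A_+p_+\le\rho(\chi^2+w+C\omega)$. Together with (3.12) and $\tau_+<2$, this proves (3.11). □

Define

$$\mu_k=\min_{j<k}\|g_j\|,\qquad \ell_k=\ln\Big(2+\frac{k}{r_k\mu_k}\Big).$$

**Lemma 3.6.** *For every $k\ge2$ there is a set $S\subset\{0,\dots,k-2\}$ such that*

$$k-|S|\le CE_k\ell_k,\qquad \sum_{j\in S}w_j\le CE_k.$$

*For each $j\in S$ we have $\xi_j\le1$ and $\lambda_j=1$, and the numbers $\chi_j$, $m_j$ and $a_{j+1}/a_j$ lie in $[0.99,1.01]$.*

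**Proof.** Put $\kappa=\min\{1/200,\bar\tau-\frac32\}$ and $\tau_*=1/(4h)$. Let $T_j$ be the point of $[\tau_*,1+\kappa]$ nearest to $\tau_j$. Let $\zeta\le\zeta_0$ be a sufficiently small positive constant. The constants in the terms $O(\sqrt\zeta)$ below do not depend on $\zeta$.

We first show that $T_j$ is almost nondecreasing:

$$T_+\ge T-C\xi\quad\text{always},\qquad T_+\ge T+cw-C\xi\quad\text{if }\tau_*\le\tau\le1+\kappa/2. \tag{3.13}$$

If $\xi>\zeta$, both inequalities hold because $T$ and $w$ are bounded. Let $\xi\le\zeta$. There are three cases.

(i) If $\tau<\tau_*$, then $T$ has its least possible value, and there is nothing to prove.

(ii) If $\tau_*\le\tau\le\bar\tau$, then $\lambda=1$ by Lemma 3.4, so $\chi=\tau+O(\sqrt\zeta)$. Hence $\chi$ and $2\chi-\tau$ are both at least $\tau_*/2$. By (3.11) and Young's inequality,

$$(\tau_+-\tau)(\chi^2+w)\ge(2\chi-\tau)w-C\omega\ge\tfrac14\tau_*w-C\xi.$$

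Thus $\tau_+\ge\tau+cw-C\xi$. We may decrease $c$ so that $cw\le\kappa/2$, and then (3.13) follows.

(iii) If $\tau>\bar\tau$, then $\chi\ge\tau-1\ge\frac12+\kappa$. Now (3.11) gives $\tau_+\ge\min\{\tau,2\chi\}-O(\sqrt\zeta)\ge1+\kappa$. So $T_+$ has its greatest possible value.

Since $T_j$ is bounded, summing (3.13) gives

$$\sum_{j<k-1}|T_{j+1}-T_j|\le CE_k,\qquad \sum_{\substack{j<k-1\\ \tau_*\le\tau_j\le1+\kappa/2}}w_j\le CE_k. \tag{3.14}$$

Call an index $j<k-1$ *exceptional* if $\xi_j>\zeta$, or if $\tau_*\le\tau_j\le1+\kappa/2$ and $w_j>\zeta$. There are at most $CE_k$ exceptional indices. At any other index, Lemma 3.4, (3.3) and (3.10) give

$$\begin{aligned}
a_+/a&\le\tau_*^2+h\tau_*+O(\sqrt\zeta)\le\tfrac12&&\text{if }\tau<\tau_*,\\
a_+/a&=\tau^2+O(\sqrt\zeta)&&\text{if }\tau_*\le\tau\le1+\kappa/2,\\
a_+/a&\ge\frac{(1+\lambda m(\tau-1))^2}{m}\ge\big(1+\tfrac12(1-\sigma_2)\kappa\big)^2-O(\sqrt\zeta)&&\text{if }\tau>1+\kappa/2.
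\end{aligned}$$

At nonexceptional indices we therefore have

$$\ln\frac{a_+}{a}\le-c\ \text{ if }\tau\le1-\frac\kappa4,\qquad \ln\frac{a_+}{a}\ge c\ \text{ if }\tau\ge1+\frac\kappa4. \tag{3.15}$$

Let $S$ consist of the nonexceptional indices with $|\tau_j-1|\le\kappa/2$. All the assertions except the bound on $k-|S|$ follow from the estimates above.

Divide the nonexceptional indices, from left to right, into blocks of consecutive integers. Close a block when the next index is exceptional, or when adding it would make the oscillation of $T$ on the block exceed $\kappa/4$. By (3.14), there are at most $CE_k$ blocks.

If a block is not contained in $S$, then one and the same case of (3.15) holds throughout that block. On the other hand, (3.5) and Lemma 3.2 give, for $j<k$,

$$\frac{c\,r_k\mu_k^2}{k}\le\frac{\|g_j\|^2}{\operatorname{tr}B_j}\le a_j\le\|g_j\|^2\operatorname{tr}H_j\le\frac C{r_k^3}.$$

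So the numbers $\ln a_j$ lie in an interval of length $C\ell_k$, and such a block has at most $C\ell_k$ elements. This proves that $k-|S|\le CE_k\ell_k$. □

We can now sharpen the trace estimate (3.5), on which the analyses in [13,20] rest.

**Theorem 3.7.** *For all $k\ge2$,*

$$\sum_{j<k}\frac{\|g_j\|^2}{a_j}\le C\Big(\sum_{j<k}r_j+\frac{E_k\ell_k}{r_k}\Big). \tag{3.16}$$

**Proof.** Put $u_j=\|g_j\|^2/a_j$. Suppose that $j,j+1,\dots,j+9$ all belong to $S$. For $j\le i\le j+8$ we have $s_{i+1}=p_{i+1}$, and therefore

$$\gamma_{i+1}-\chi_i\gamma_i=\bar G_{i+1}(p_{i+1}-\chi_is_i)+\chi_i(\bar G_{i+1}-\bar G_i)s_i.$$

By (3.9) and $\rho_i\le2\rho_j$, the squared norm of this vector is at most $C(w_i+\xi_i)\rho_j/r_k$.

Express $\gamma_j,\dots,\gamma_{j+9}$ in terms of $\gamma_j$ and add them. Since $\chi_i\in[0.99,1.01]$, we obtain

$$g_{j+10}-g_j=b\,\gamma_j+v,\qquad b\ge9,\qquad \|v\|^2\le\frac{C\rho_j}{r_k}\sum_{i=j}^{j+8}(w_i+\xi_i).$$

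Hence $27\|\gamma_j\|^2\le\|g_j\|^2+\|g_{j+10}\|^2+\|v\|^2$. Both $a_j$ and $a_{j+10}$ are at most $2\rho_j$, and $\|y_j\|^2\le2\|\gamma_j\|^2+4r_j\rho_j$. It follows that

$$\frac{\|y_j\|^2}{\rho_j}\le\frac14(u_j+u_{j+10})+4r_j+\frac C{r_k}\sum_{i=j}^{j+8}(w_i+\xi_i).$$

Note that $j+10<k$ here.

There are at most $10(k-|S|)$ other indices $j<k$. For them we use $\|y_j\|^2/\rho_j\le C/r_k$. Insert these bounds into the identity in (3.5), and apply Theorem 3.3 and Lemma 3.6. We get

$$\sum_{j<k}u_j\le\operatorname{tr}B_0+\frac12\sum_{j<k}u_j+4\sum_{j<k}r_j+\frac{CE_k\ell_k}{r_k},$$

which gives (3.16). □

## 4. A practicable choice of shifts

Apart from the logarithm, the two terms in (3.16) are balanced by

$$r_k=r_0(k+1)^{-1/7}. \tag{4.1}$$

We use this choice in the rest of the paper. It gives $E_k\le Ck^{5/7}$, so the mean of $e_0,\dots,e_{k-1}$ is $O(k^{-2/7})$.

**Lemma 4.1.** *There is a constant $k_0$ such that, for $k\ge k_0$,*

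$$\min_{k\le j<2k}\|g_j\|^2\le Ck^{-8/7}\ln\Big(2+\frac k{\mu_{2k}}\Big)\,(f_k-f_{2k}). \tag{4.2}$$

**Proof.** Consider the indices $k\le j<2k$. By Theorem 3.3, at most $Ck^{5/7}$ of them have $m_j>2$. For $k\ge k_0$, this number is at most $k/4$. By Theorem 3.7, at most $k/4$ of them have $\|g_j\|^2/a_j>Ck^{-1/7}\ell_{2k}$, provided that $C$ is large enough.

For each remaining index, (3.3) and (3.4) give

$$f_j-f_{j+1}\ge\tfrac12\sigma_1(1-\sigma_2)a_j\ge\frac{c\,k^{1/7}\|g_j\|^2}{\ell_{2k}}.$$

There are at least $k/2$ such indices. Summing over them and using $\ell_{2k}\le C\ln(2+k/\mu_{2k})$ proves (4.2). □

**Theorem 4.2.** *Let $f$ be bounded below and satisfy (1.2). Then Algorithm 1 with the shifts (4.1) satisfies*

$$\min_{j<k}\|g_j\|\le Ck^{-4/7}\sqrt{\ln k},\qquad k\ge2.$$

*Thus, for $0<\varepsilon\le\frac12$, it reaches an iterate with gradient norm at most $\varepsilon$ within $C\varepsilon^{-7/4}\ln^{7/8}(1/\varepsilon)$ iterations.*

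**Proof.** Let $k\ge\max\{k_0,2\}$. Either $\mu_{2k}\le1/k$, or the logarithm in (4.2) is at most $C\ln k$. In both cases, $\mu_{2k}^2\le Ck^{-8/7}\ln k$. The result follows because $\mu_k$ is nonincreasing and bounded by $\sqrt{2L\Delta}$. □

We turn to the convergence of the iterates. Put $f_*=\lim f_k$ and $F_k=f_k-f_*>0$.

**Assumption (A).** There are $\theta\in[\frac12,1)$ and $c_0>0$ such that $\|g_k\|\ge c_0F_k^\theta$ for all large $k$.

By Łojasiewicz's theorem [15], a real analytic $f$ satisfies $\|g(x)\|\ge c_0|f(x)-f(\bar x)|^\theta$ near each point $\bar x$, for some $c_0>0$ and $\theta\in[\frac12,1)$. If $\Omega$ is bounded, the accumulation points of $\{x_k\}$ form a compact set on which $f=f_*$. A finite covering of this set then gives Assumption (A). The case $\theta=\frac12$ is the Polyak–Łojasiewicz inequality.

In the next two theorems, the constants may depend on the run.

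**Theorem 4.3.** *In the setting of Theorem 4.2, let Assumption (A) hold. Then $\sum\|s_k\|<\infty$, and $\{x_k\}$ converges to a point $x^*$ with $g(x^*)=0$. If $\theta>\frac12$, then*

$$F_k=O\Big(\big(k^{-8/7}\ln k\big)^{1/(2\theta-1)}\Big). \tag{4.3}$$

*If $\theta=\frac12$, then $F_k=O(k^{-N})$ for every $N$. In particular, the iterates converge for every real analytic $f$ with $\Omega$ bounded.*

**Proof.** If Assumption (A) holds with $\theta=\frac12$, it holds with every larger exponent. So it suffices to treat $\theta>\frac12$. Put

$$\nu=\frac1{2\theta-1}>1,\qquad b_k=(k^{-8/7}\ln k)^\nu,\qquad X_k=\frac{F_k}{b_k}.$$

Since $F_k$ decreases to zero and no $g_j$ vanishes, $\mu_{2k}\ge c_0F_{2k}^\theta$ for large $k$. If $X_{2k}\ge1$, the logarithm in (4.2) is therefore $O(\ln k)$. Then $F_{2k}^{2\theta}\le Cb_k^{2\theta-1}F_k$, and so $X_{2k}^{2\theta}\le CX_k$. In all cases,

$$X_{2k}\le\max\{1,(CX_k)^{1/(2\theta)}\}.$$

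As $2\theta>1$, the numbers $X_k$ are bounded along the powers of two. Monotonicity of $F_k$ now gives (4.3).

By (3.4) and the Cauchy–Schwarz inequality,

$$\sum_{k\le j<2k}\|s_j\|\le2\sqrt{kF_k/r_{2k}}=O\big(k^{-4(\nu-1)/7}(\ln k)^{\nu/2}\big).$$

This is summable over the powers of two, so $x_k\to x^*$. Theorem 4.2 gives $g(x^*)=0$. The last assertion follows from Remark 2.1 and Łojasiewicz's theorem. □

The shifts (4.1) are not summable, whereas summability is assumed in the superlinear analysis of [13]. Neither that condition nor nonsingularity of the Hessian is needed here.

**Theorem 4.4.** *In the setting of Theorem 4.3, suppose that $\theta=\frac12$ and that $G_*=G(x^*)$ is positive semidefinite. Then $\{B_k\}$ and $\{H_k\}$ are bounded, $\lambda_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

**Proof.** Call a sequence *negligible* if it is $O(k^{-N})$ for every $N$. By Theorem 4.3, $\{F_k\}$ is negligible. By (3.4),

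$$\|x_k-x^*\|\le2\sum_{j\ge k}\sqrt{F_j/r_j}\le2F_k^{3/8}\sum_{j\ge k}F_j^{1/8}r_j^{-1/2}=O(F_k^{3/8}). \tag{4.4}$$

Hence $t_k=\|\bar G_k-G_*\|/r_k$ is negligible. Take $k$ so large that $t_k\le\frac12$. Then $A_k$ is positive definite and

$$(1-t_k)A_k^{-1}\preceq(G_*+r_kI)^{-1}\preceq(1+t_k)A_k^{-1}. \tag{4.5}$$

Let $\Pi$ be the orthogonal projector onto the null space of $G_*$. Taylor's formula and (4.4) give

$$\|\Pi g_k\|\le\tfrac12M\|x_k-x^*\|^2=O(F_k^{3/4}).$$

By (3.5) and Assumption (A), $a_k\ge\|g_k\|^2/\operatorname{tr}B_k\ge cr_kF_k/k$. Thus $t_k'=\|\Pi g_k\|^2/(r_ka_k)$ is also negligible.

We apply the potential of [4] with a weight that remains bounded on the null space:

$$W_k=(G_*+r_kI)^{-1}(I-\Pi)+r_0^{-1}\Pi,\qquad U_k=\operatorname{tr}(W_kB_k)-\ln\det B_k.$$

We have $0\preceq(G_*+rI)^{-1}-W\preceq\Pi/r$. Also, $a^2=(g^{\rm T}p)^2\le(g^{\rm T}A^{-1}g)\,ma$. From (4.5) we obtain

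$$\frac{y^{\rm T}Wy}{\rho}\le1+t,\qquad \frac{g^{\rm T}Wg}{a}\ge\frac{1-t}m-t'.$$

Using (2.4), (3.2) and the inequality $1-u+\ln u\le0$, we get

$$\operatorname{tr}(WB_+)-\ln\det B_+\le U+1+t-\frac{1-t}m-\ln m+t'\le U+3t+t'. \tag{4.6}$$

Now $W_k\succeq I/(L+r_0)$ and $\|W_{k+1}-W_k\|\le C(r_k-r_{k+1})$. Choose $C_0$ so that, for every positive definite $B$ and every $k$,

$$\operatorname{tr}(W_kB)-\ln\det B+C_0\ge\frac{\operatorname{tr}B}{2(L+r_0)}.$$

Then (4.6) implies

$$U_{k+1}+C_0\le\big(1+C(r_k-r_{k+1})\big)(U_k+C_0+3t_k+t_k').$$

The sequences $r_k-r_{k+1}$, $t_k$ and $t_k'$ are summable, so $U_k$ is bounded above. Hence the eigenvalues of $B_k$ stay in a compact subset of $(0,\infty)$.

It follows that $\Phi_k$ is bounded. Since $\sum\|A_{k+1}-A_k\|<\infty$, identity (3.8) gives $\sum e_k<\infty$. Moreover, $\delta_k\to0$ and $\tau_k\le1/(1-t_k)$. By Lemma 3.4, $\lambda_k=1$ for all large $k$.

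Finally, (2.2) and (3.1) yield

$$\|s_{k+1}\|\le C\|g_{k+1}\|\le C(\sqrt{e_k}+r_k)\|s_k\|=o(\|s_k\|).$$

Thus $\|x_{k+1}-x^*\|\le\sum_{j>k}\|s_j\|=o(\|s_k\|)$. Since $\|s_k\|\le\|x_k-x^*\|+\|x_{k+1}-x^*\|$, the assertion follows. □

## 5. Bisection line search

It remains to pass from iterations to evaluations. We use the familiar doubling and bisection scheme; see [12] for its weak Wolfe form.

**Algorithm 2** (Line search for Step 2 of Algorithm 1).

*Step 0:* Set $\underline\lambda=0$, $\bar\lambda=\infty$ and $\lambda=1$.

*Step 1:* Accept $\lambda$ if it satisfies (2.3).

*Step 2:* If $\lambda$ satisfies the first condition in (2.3) and $\varphi'(\lambda)<-\sigma_2a$, set $\underline\lambda=\lambda$. Otherwise set $\bar\lambda=\lambda$.

*Step 3:* Set $\lambda=2\underline\lambda$ if $\bar\lambda=\infty$, and $\lambda=(\underline\lambda+\bar\lambda)/2$ otherwise. Return to Step 1.

**Lemma 5.1.** *At each iteration $j<k$, Algorithm 2 makes at most $C\ell_k$ trials.*

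**Proof.** The lower endpoint always satisfies the first condition in (2.3), and $\varphi'(\underline\lambda)<-\sigma_2a$. In particular, $\frac14r\underline\lambda^2\|p\|^2\le\Delta$. Since $\|p\|\ge\|g\|/\operatorname{tr}B$, (3.5) gives

$$\underline\lambda\le Ck\,r_k^{-3/2}/\mu_k.$$

So there are at most $C\ell_k$ doublings.

A finite upper endpoint either violates the first condition in (2.3) or has $\varphi'(\bar\lambda)>\sigma_2a$. In both cases, $\varphi'$ exceeds $-\sigma_1a$ somewhere in $[\underline\lambda,\bar\lambda]$. Since $|\varphi''|\le(L+r_0)\|p\|^2$ and $\|p\|^2\le a\operatorname{tr}H$, Lemma 3.2 gives

$$\bar\lambda-\underline\lambda\ge\frac{(\sigma_2-\sigma_1)a}{(L+r_0)\|p\|^2}\ge c\,r_k^3.$$

Hence there are also at most $C\ell_k$ bisections. □

**Theorem 5.2.** *In the setting of Theorem 4.2, let the step lengths be computed by Algorithm 2. Then the first $k\ge2$ iterations evaluate $f$ and $g$ at no more than*

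$$k+Ck^{5/7}\ell_k^2$$

*points. In particular, for $0<\varepsilon\le\frac12$, an iterate with gradient norm at most $\varepsilon$ is obtained after $O(\varepsilon^{-7/4}\ln^{7/8}(1/\varepsilon))$ evaluations.*

**Proof.** By Lemma 3.6, all but $Ck^{5/7}\ell_k$ of the first $k$ iterations accept their first trial. Lemma 5.1 bounds the cost of the others. For the last assertion, let $k$ be the first index with $\|g_k\|\le\varepsilon$. Then $\mu_k>\varepsilon$, and Theorem 4.2 bounds $k$. Thus $\ell_k=O(\ln(1/\varepsilon))$, and the result follows. □
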